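# ALSO-X# Can Be Better Than the Exact Method: Sharp Out-of-Sample Rates for Wasserstein Chance Constrained Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks whether ALSO-X#, an inner approximation of a distributionally robust chance constrained program (DRCCP), can give better decisions than the DRCCP solved to global optimality. We answer the question for value-at-risk minimization with $n$ variables and $N$ samples from a log-concave distribution, under conditioning and nondegeneracy assumptions. For $n\ll N\ll n^4$, the best out-of-sample excess cost of the exact method has order $(n/N)^{2/3}$. The lower bound holds simultaneously for all Wasserstein types, all radii, and all tightened risk levels. When only a budget constraint is imposed, the excess cost of ALSO-X# has order $D^2$, up to $O(n/N+N^{-1/2})$, where $D$ is the distance between the minimizers of the true value-at-risk and the true conditional value-at-risk. Thus ALSO-X# wins if $D\ll(n/N)^{1/3}$ and loses if $D\gg(n/N)^{1/3}$. For elliptical distributions with equal means, it attains the minimax rate and improves on the exact method by a factor that reaches order $n^{1/3}$.

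## 1 Introduction

Let $\tilde\xi\in\mathbb R^n$ be a vector of random losses with an unknown distribution $\mathbb P^*$. We study the chance constrained program
$$v^*=\min_{y\in\mathcal Y,\ s\in\mathbb R}\big\{s:\ \mathbb P^*\{y^\top\tilde\xi\le s\}\ge1-\varepsilon\big\}.\tag{1}$$
Here $\varepsilon\in(0,1/2)$, and $\mathcal Y$ is a closed convex subset of the hyperplane $\mathcal H=\{y:e^\top y=1\}$, where $e$ is the all-ones vector. Given i.i.d. samples $\zeta^1,\dots,\zeta^N$ from $\mathbb P^*$, the *exact method* returns a global optimum of the distributionally robust chance constrained program (DRCCP)
$$\hat v=\inf_{y\in\mathcal Y,\ s\in\mathbb R}\Big\{s:\ \inf_{\mathbb P\in\mathcal P_q}\mathbb P\{y^\top\tilde\xi\le s\}\ge1-\varepsilon'\Big\},\tag{2}$$
where $\mathcal P_q$ is a Wasserstein ball of radius $\theta$ and $\varepsilon'\in(0,\varepsilon]$.

Jiang and Xie [1] introduced ALSO-X#, which finds a feasible solution of a DRCCP by minimizing a convex loss under varying objective bounds. In their wireless experiment, they tuned the radius separately for ALSO-X# and for the exact Big-M model. The selected radii were $0.7$ and $1.0$, and ALSO-X# gave the cheaper decision. The Big-M runs were stopped after one minute with large gaps, so the outcome might be attributed to the time limit. We ask whether ALSO-X# can still win when the exact method has unlimited time and the best radius in hindsight.

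Let $V(y)$ and $K(y)$ be the value-at-risk (VaR) and conditional value-at-risk (CVaR) of $y^\top\tilde\xi$ at level $1-\varepsilon$ under $\mathbb P^*$. We call $(y,s)$ *safe* if it is feasible to (1), that is, if $V(y)\le s$. Its *excess cost* is
$$\mathcal E(y,s)=\max\{s,V(y)\}-v^*.$$
This equals $s-v^*$ for a safe solution. An unsafe solution is charged only for the smallest increase of $s$ that makes it safe.

### 1.1 Wasserstein Ambiguity Set and Assumptions

Fix a norm $\|\cdot\|$ with dual norm $\|\cdot\|_*$. For $q\in[1,\infty]$ and $\theta\ge0$, the set $\mathcal P_q$ consists of the distributions on $\mathbb R^n$ within type-$q$ Wasserstein distance $\theta$ of the empirical distribution. Let $\mathcal H_0=\{h:e^\top h=0\}$ and fix $\kappa\ge2$. We assume the following throughout.

- **A1.** $\mathbb P^*$ is log-concave, with mean $\mu$ and covariance $\Sigma\succ0$. We write $|y|=(y^\top\Sigma y)^{1/2}$.
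- **A2.** We have $|y|\ge1$ on $\mathcal H$, $|\mu^\top h|\le\kappa|h|$ on $\mathcal H_0$, and $\kappa^{-1}|y|\le\|y\|_*\le\kappa|y|$ on $\mathbb R^n$.
- **A3.** $V$ has a minimizer $y^*$ over $\mathcal Y$ with $|y^*|\le\kappa$, and $V(y)-v^*\ge\kappa^{-1}\min\{|y-y^*|^2,|y-y^*|\}$ on $\mathcal Y$.

The lower bound for the exact method also needs $\mathcal Y$ to leave many directions free at $y^*$.

- **A4.** There are $k\ge n/\kappa$ vectors $h_i\in\mathcal H_0$ with $|h_i|=1$ and $|\sum_iu_ih_i|\le\kappa\|u\|_2$ for all $u\in\mathbb R^k$, such that $\mathcal Y$ contains
$$\mathcal Q=\Big\{y^*+\sum_iu_ih_i:\ \|u\|_\infty\le\frac1{\kappa\sqrt n}\Big\}.$$

Assumption A4 always holds for $\mathcal Y=\mathcal H$. It also holds for the simplex when $\Sigma/n$ has eigenvalues of order one and a fixed fraction of the weights $y_i^*$ are at least of order $1/n$. In that case the $h_i$ transfer weight within disjoint pairs of these assets. The growth condition in A3 is automatic for elliptical distributions (Section 5.2).

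### 1.2 Relevant Literature

Exact reformulations of Wasserstein DRCCPs appear in [4, 5]. ALSO-X# builds on the ALSO-X scheme of [2, 3]. The theoretical comparisons in [1, 3, 6], and those for the recent scaling and sequential convex methods [7, 8], concern objective values within a fixed program. By that measure, no inner approximation can beat the exact method.

For sampled chance constraints, the classical guarantees [9, 10] tighten the risk level by order $\sqrt{n/N}$, up to logarithms. Special discarding rules [11] and validation along a solution path [12] need smaller corrections. Compression arguments bound the out-of-sample violation of empirical CVaR solutions [13] and relaxed scenario programs [14]; see [15, 16] for the general theory. Our Lemma 8 is a version of these results, and its idea is theirs. Such guarantees do not show that a well-tuned exact method must pay more.

The exponent $2/3$ comes from cube-root asymptotics [17], studied in growing dimension for the maximum score estimator in [18]. Our comparison needs a lower bound on each individual distribution, uniform over the Wasserstein parameters. We are not aware of an earlier bound of this kind.

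### 1.3 Contributions

(i) For $n\ll N\ll n^4$, every exact solution of (2) has excess cost at least of order $(n/N)^{2/3}$, however $(q,\theta,\varepsilon')$ is chosen. This order is attained (Theorems 1 and 2).

(ii) We bound the excess cost of ALSO-X# by its approximation error plus $O(n/N+N^{-1/2})$, and give radii that make it safe (Theorem 3).

(iii) For $\mathcal Y=\mathcal H$, we determine up to constant factors when ALSO-X# wins (Theorem 4).

(iv) For elliptical distributions with equal means, we show that ALSO-X# is minimax optimal (Corollary 1 and Proposition 1).

**Organization.** Section 2 reformulates ALSO-X# and collects basic estimates. Sections 3 and 4 analyze the two methods, Section 5 compares them, and Section 6 concludes.

**Notation.** Put
$$\omega=n/N,\qquad\rho=\omega^{1/3}.$$
Fix $\delta\in(0,1)$. The letters $c$ and $C$ denote positive constants that depend only on $(\varepsilon,\kappa,\delta)$ and may change between occurrences. We always assume $n\ge C$ and $N\ge Cn$. Since $\delta$ is arbitrary, we intersect a bounded number of events of probability $1-\delta$ without comment.

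For $z=(y,b)$, let $|z|^2=|y|^2+b^2$ and $p(z)=\mathbb P^*\{y^\top\tilde\xi>b\}$. Let $\hat p(z)$ and $\bar p(z)$ be the fractions of samples with $y^\top\zeta^j>b$ and $y^\top\zeta^j\ge b$, respectively. Replacing $\tilde\xi$ by $\tilde\xi-v^*e$, we take $v^*=0$ in all lemmas and in the proofs of the theorems.

## 2 ALSO-X# and Basic Estimates

### 2.1 What Does ALSO-X# Solve?

We run ALSO-X# with $q=\infty$ and $\varepsilon'=\varepsilon$, the main setting of [1]. Then $(y,s)\in\mathcal Y\times\mathbb R$ is feasible to (2) exactly when $\hat p(y,s-\theta\|y\|_*)\le\varepsilon$. For an objective bound $t$, the lower-level problem is
$$\min_{y\in\mathcal Y,\ s\le t,\ \beta\le0}\ \varepsilon\beta+\frac1N\sum_j\big(\theta\|y\|_*+y^\top\zeta^j-s-\beta\big)_+ .$$
A solution is *accepted* if $(y,s)$ is feasible to (2). The upper level seeks the smallest $t$ with an accepted solution, in practice by binary search.

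Substitute $b=s+\beta-\theta\|y\|_*$ and define
$$L_\lambda(y,b)=(\varepsilon+\lambda)(b+\theta\|y\|_*)+\frac1N\sum_j(y^\top\zeta^j-b)_+ .$$
The objective becomes $L_0(y,b)-\varepsilon s$, with $b+\theta\|y\|_*\le s\le t$. Hence $s=t$, and $(y,b)$ solves
$$\min\{L_0(y,b):\ y\in\mathcal Y,\ b+\theta\|y\|_*\le t\}.\tag{3}$$
By Slater's condition, if (3) has solutions, there is a multiplier $\lambda\ge0$ such that they all minimize $L_\lambda$ over $\mathcal Y\times\mathbb R$. Multipliers are nonincreasing in $t$, because the value of (3) is convex in $t$. We also allow $t=\infty$ in (3), with $\lambda=0$.

**Lemma 1.** *Almost surely, every solution $z$ of (3) with multiplier $\lambda$ satisfies*
$$\hat p(z)\le\varepsilon+\lambda\le\bar p(z)\le\hat p(z)+\omega.$$
*If $\lambda=0$, it is accepted. If it is accepted, then $\hat p(z)\le\varepsilon$ and $\lambda\le\omega$.*

*Proof.* The first two inequalities express optimality in $b$. The third holds because no $n+1$ samples lie on a hyperplane. If $\lambda=0$, then $\hat p(y,t-\theta\|y\|_*)\le\hat p(z)\le\varepsilon$. If $\lambda>0$, then $b=t-\theta\|y\|_*$, so acceptance means $\hat p(z)\le\varepsilon$, which forces $\lambda\le\omega$. □

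### 2.2 Basic Estimates

The numbers $V(y)\le K(y)$ both lie within $C|y|$ of $\mu^\top y$. Together with A3, this shows that $K$ has a minimizer $y^\#$ over $\mathcal Y$, and that
$$D:=|y^\#-y^*|\le C.$$
Let $\mathcal B=\{y\in\mathcal H:|y-y^*|\le D+1\}$ and
$$R(y,b)=\varepsilon b+\mathbb E(y^\top\tilde\xi-b)_+.$$
By [19], $\min_bR(y,b)=\varepsilon K(y)$, attained at $b=V(y)$. Thus $z^\#=(y^\#,V(y^\#))$ minimizes $R$ over $\mathcal Y\times\mathbb R$. Put $z^*=(y^*,0)$. The next three lemmas are proved in Appendix A.

**Lemma 2.** *(a) For $y\in\mathcal H$ and $0\le\eta\le c$,*
$$p(y,b)\le\varepsilon+\eta\ \Rightarrow\ V(y)\le b+C\eta|y|,\qquad p(y,b)\ge\varepsilon-\eta\ \Rightarrow\ b\le V(y)+C\eta|y|.$$

*(b) Let $y\in\mathcal B$ and $h\in\mathcal H_0$ with $|h|=1$. The density $f$ of $(y^\top\tilde\xi,h^\top\tilde\xi)$ satisfies $f(u,w)\le Ce^{-c(|u|+|w|)}$. Moreover, $f\ge c$ on a square of side $c$ centered at some point $(V(y),w_0)$ with $|w_0|\le C$.*

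**Lemma 3.** *(a) For $z,z'\in\mathcal B\times\mathbb R$, the symmetric difference of $\{y^\top\tilde\xi>b\}$ and $\{y'^\top\tilde\xi>b'\}$ has probability at most $C|z-z'|$.*

*(b) If $y^*\pm h\in\mathcal Y$, then $p(y^*+h,0)\le\varepsilon+C|h|^2$.*

*(c) If $z\in\mathcal Y\times\mathbb R$ and $|z-z^\#|\le1$, then $R(z)-R(z^\#)\ge c|z-z^\#|^2$.*

**Lemma 4.** *With probability at least $1-\delta$, we have $\sup_z|\hat p(z)-p(z)|\le C\sqrt\omega$. On the same event, for all $r\in[\sqrt\omega,1]$ and all $z\in\mathcal H\times\mathbb R$ with $|z-z^*|\le r$,*
$$|\hat p(z)-p(z)|\le CN^{-1/2}+C\rho^2\big[(r/\rho)^{1/4}+r/\rho\big].\tag{4}$$

## 3 The Exact Method Loses $(n/N)^{2/3}$ at Every Radius

We first construct a decision that looks better on the sample than any decision is under $\mathbb P^*$. We then show that (2) prefers it to every feasible decision with small excess cost.

### 3.1 An Overfitted Decision

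**Lemma 5.** *Suppose that A4 holds and $N\le cn^4$. There is a constant $c_1>0$ such that, with probability at least $1-\delta$, some $y'\in\mathcal Q$ satisfies*
$$\hat p(y',-c_1\rho^2)\le\varepsilon-c_1\rho^2.$$

*Proof.* Note that $|y-y^*|\le1$ on $\mathcal Q$. We choose small constants $\eta,\nu,\gamma$ in this order, and put $r=\gamma\rho$.

**Step I.** We move $y^*$ against the samples whose losses are near the threshold. Let $G_{ji}=h_i^\top\zeta^j$, and let $J_j$ be the indicator of $|y^{*\top}\zeta^j|\le r$. For a step size $\alpha>0$, define
$$U_i=\alpha\sum_{j=1}^N\big(J_jG_{ji}-\mathbb E[J_jG_{ji}]\big),\qquad U_i'=U_i-\alpha J_1G_{1i}.$$
The vector $U'$ is independent of $\zeta^1$. Lemma 2(b) gives $\mathbb E[J_1G_{1i}^2]\le Cr$, so $\mathbb E\|U'\|_2^2\le C_1\alpha^2Nnr$. Choose $\alpha$ and $\tau$ by
$$C_1\alpha^2Nnr=\nu^2r^2/2,\qquad\tau=\alpha\eta^2k/4.$$
Up to factors independent of $\gamma$, the number $\tau$ has order $\sqrt{\omega r}=\sqrt\gamma\,\rho^2$.

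Let $\ell=1/(\kappa\sqrt n)$, and let $\pi$ be the projection onto $[-\ell,\ell]$. For $N/n$ large, $\tau\le r/2$ and $\alpha\eta\le\ell/2$. Define two points of $\mathcal Q$ by
$$y^\circ=y^*-\sum_i\pi(U_i)h_i,\qquad y^-=y^*-\sum_i\pi(U_i')h_i.$$
Then
$$(y^--y^\circ)^\top\zeta^1=\sum_iG_{1i}\big[\pi(U_i'+\alpha J_1G_{1i})-\pi(U_i')\big].\tag{5}$$
Every summand is nonnegative. It is at least $\alpha\eta^2$ if $J_1=1$, $|G_{1i}|\ge\eta$, and $|U_i'|\le\ell/2$.

**Step II.** Fix $b\in[-\tau,0]$. The event $\|U'\|_2\le\nu r$ has probability at least $1/2$. Condition on values of $\zeta^2,\dots,\zeta^N$ in this event. Then $|y^--y^*|\le\kappa\nu r$, and at most $4\kappa^2\nu^2r^2n\le k/4$ indices have $|U_i'|>\ell/2$.

Lemmas 3(a) and 2(a) give $|V(y^-)|\le Cr$. By Lemma 2(b), the event
$$S=\{b<(y^-)^\top\zeta^1\le b+\tau\}$$
therefore has conditional probability at least $c_2\tau$. We remove two parts of $S$.

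First, the density bound gives $\mathbb P\{S,\ |G_{1i}|<\eta\}\le C\eta\tau$ for each $i$. By Markov's inequality, the part of $S$ on which more than $k/2$ indices have $|G_{1i}|<\eta$ has probability at most $2C\eta\tau$.

Second, on $S\cap\{J_1=0\}$ we have $|(y^--y^*)^\top\zeta^1|>r/2$. The density bound in the direction $y^--y^*$ shows that this part has probability at most $Ce^{-c/\nu}\tau$.

Choose $\eta$ and $\nu$ so that the two parts have total probability at most $c_2\tau/2$. On the rest of $S$, at least $k/4$ summands in (5) are at least $\alpha\eta^2$, so $(y^\circ)^\top\zeta^1\le b$.

**Step III.** By exchangeability, the nonnegativity of (5), and Step II,
$$\mathbb E\,\hat p(y^\circ,b)=\mathbb P\{(y^\circ)^\top\zeta^1>b\}\le\mathbb E\,p(y^-,b)-c_2\tau/4.$$
Since $\mathcal Q$ is symmetric about $y^*$, Lemma 3(a) and (b) give $\mathbb E\,p(y^-,b)\le\varepsilon+C|b|+Cr^2$. Now $r^2=\gamma^2\rho^2$, whereas $\tau$ has order $\sqrt\gamma\rho^2$. Taking $\gamma$ small and $b=-c_3\tau$ with $c_3$ small, we obtain
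$$\mathbb E\min_{y\in\mathcal Q}\hat p(y,b)\le\varepsilon-c_2\tau/8.$$
Changing one sample changes this minimum by at most $1/N$. By the bounded differences inequality, it is at most its mean plus $CN^{-1/2}$ with probability at least $1-\delta$. The claim follows from $N^{-1/2}=(N/n^4)^{1/6}\rho^2$. □

### 3.2 The Lower Bound

The following deterministic lemma treats all types and radii at once.

**Lemma 6.** *Let $(y,s)$ be feasible to (2), and suppose that $\hat p(y,s-\tau)>\varepsilon'$ for some $\tau>0$. If $y'\in\mathcal Y$ and $\hat p(y',s')\le\hat p(y,s)$, then $(y',\,s'+\tau\|y'\|_*/\|y\|_*)$ is feasible to (2).*

*Proof.* Put $d=\tau/\|y\|_*$ and $a=\varepsilon'-\hat p(y,s)\ge0$. The samples with $s-\tau<y^\top\zeta^j\le s$ have total mass greater than $a$. A move of length $d$ takes each of them into $\{y^\top\xi>s\}$, and moving any mass greater than $a$ violates the chance constraint. Hence $\theta\le a^{1/q}d$ if $q<\infty$, and $\theta<d$ if $q=\infty$.

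Now suppose $\mathbb P\{y'^\top\tilde\xi>s'+d\|y'\|_*\}>\varepsilon'$. Every coupling of $\mathbb P$ with the empirical distribution moves a mass of at least
$$a'=\mathbb P\{y'^\top\tilde\xi>s'+d\|y'\|_*\}-\hat p(y',s')>a$$
by more than $d$. The Wasserstein distance is thus at least $(a')^{1/q}d>\theta$, so $\mathbb P\notin\mathcal P_q$. □

**Theorem 1.** *Suppose that A4 holds and $N\le cn^4$. With probability at least $1-\delta$, the following holds simultaneously for all $q\in[1,\infty]$, $\theta\ge0$, and $\varepsilon'\in(0,\varepsilon]$. Every feasible solution $(y,s)$ of (2) satisfies*
$$\max\{\mathcal E(y,s),\ s-\hat v\}\ \ge\ c\,(n/N)^{2/3}.$$
*In particular, every optimal solution has excess cost at least $c(n/N)^{2/3}$.*

*Proof.* Work on the events of Lemmas 4 and 5, which do not involve $(q,\theta,\varepsilon')$. Let $\gamma$ be a small constant; the constants $C,C_2,C_3$ below do not depend on it. We take $N/n$ large enough in terms of $\gamma$, and $N/n^4$ small enough that $N^{-1/2}\le\gamma\rho^2$.

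Suppose that $(y,s)$ is feasible and $\mathcal E(y,s)\le\gamma^8\rho^2$. By A3, $|y-y^*|\le\sqrt\kappa\gamma^4\rho$. Applying (4) with $r=2\sqrt\kappa\gamma^4\rho$ gives
$$|\hat p(y,b)-p(y,b)|\le C_2\gamma\rho^2\qquad\text{for all }|b|\le\rho^2.\tag{6}$$
Since $V(y)\ge0$, Lemma 2(a) and (6) imply that $\hat p(y,b_0)>\varepsilon\ge\varepsilon'$ for $b_0=-C_3\gamma\rho^2$ with a suitable $C_3$. Feasibility gives $\hat p(y,s)\le\varepsilon'$, so $b_0<s\le\gamma^8\rho^2$.

Using $p(y,0)\ge\varepsilon$, Lemma 3(a), and (6), we get for small $\gamma$
$$\hat p(y,s)\ge\varepsilon-C\gamma\rho^2\ge\varepsilon-c_1\rho^2\ge\hat p(y',-c_1\rho^2),$$
where $y'$ comes from Lemma 5. Apply Lemma 6 with $\tau=s-b_0$. Since $\|y'\|_*/\|y\|_*\le C$, it yields
$$\hat v\le-c_1\rho^2+C\gamma\rho^2.$$
Therefore $s-\hat v\ge c_1\rho^2/2$ when $\gamma$ is small. □

Three consequences are worth recording.

(i) The parameters may depend on the data and on $\mathbb P^*$, so the theorem covers cross-validation and oracle tuning.

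(ii) Any algorithm that reduces the optimality gap in (2) below $c\rho^2$ has excess cost at least $c\rho^2$.

(iii) If $q=\infty$, $\varepsilon'=\varepsilon$, and $\theta\le c\rho^2$, then $(y',-c_1\rho^2+\theta\|y'\|_*)$ is feasible and $\hat v<v^*$. Every exact solution is then unsafe.

### 3.3 The Lower Bound is Attained

**Theorem 2.** *Let $q=\infty$, $\varepsilon'=\varepsilon$, and $\theta=\Lambda(\rho^2+N^{-1/2})$ for a sufficiently large constant $\Lambda$. With probability at least $1-\delta$, problem (2) has an optimal solution, and every optimal solution is safe with excess cost at most $C\theta$.*

*Proof.* Put $u=\rho^2+N^{-1/2}$. Take $N/n$ large enough that $\theta$ is small and $\Lambda\rho\le1$. The constants below do not depend on $\Lambda$. By (4),
$$|\hat p(z)-p(z)|\le C(u+\rho|z-z^*|)\qquad\text{for }|z-z^*|\le1.\tag{7}$$
With Lemma 2(a), this gives $\hat p(y^*,Cu)\le\varepsilon$ for a suitable $C$. So (2) has a feasible solution with $s\le C\theta$.

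Consider any such solution, and put $b=s-\theta\|y\|_*$ and $d=|y-y^*|$. Since $\hat p(y,b)\le\varepsilon$, the global bound of Lemma 4 and Lemma 2(a) give $V(y)\le b+C\sqrt\omega(\kappa+d)$. By A3, $d\le1/2$ and $-C\sqrt\omega\le b\le C\theta$. These solutions form a compact set, because $\hat p$ is lower semicontinuous. Hence an optimum exists.

Now (7) applies and $\rho|b|\le Cu$, so $V(y)\le b+C(u+\rho d)$. By A3, $d^2\le C\theta$. Consequently
$$V(y)\le s-\Lambda u/\kappa+C(1+\sqrt\Lambda)u\le s$$
for large $\Lambda$. □

## 4 ALSO-X# Needs a Smaller Radius

We measure the approximation error of ALSO-X# by
$$\Delta(r)=\sup\{V(y)-v^*:\ y\in\mathcal Y,\ K(y)\le K(y^\#)+r\}.$$
If $\mathbb P^*$ is known and $\theta=0$, ALSO-X# returns $y^\#$ and has error $\Delta(0)$. The next lemma locates its solutions on a sample.

**Lemma 7.** *Fix $\vartheta\in[\sqrt\omega,c]$. With probability at least $1-\delta$, for all $\theta\in[0,\vartheta]$ and $\lambda\in[0,\omega]$, the function $L_\lambda$ attains its minimum over $\mathcal Y\times\mathbb R$, and every minimizer $z=(y,b)$ satisfies*
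$$|z-z^\#|\le C_0\vartheta,\qquad K(y)\le K(y^\#)+C_0\vartheta^2,$$
*where $C_0$ is a constant.*

*Proof.* Let $\hat R$ be the empirical version of $R$, and let $r=\Lambda\vartheta\le1$. The hinge function is 1-Lipschitz. Symmetrization and contraction [21], followed by Cauchy–Schwarz in a $\Sigma$-orthonormal basis of $\mathcal H_0$, give
$$\mathbb E\sup_{z\in\mathcal H\times\mathbb R,\ |z-z^\#|\le r}\big|(\hat R-R)(z)-(\hat R-R)(z^\#)\big|\le Cr\sqrt{(n+\kappa^2)/N}.$$
Also, $L_\lambda-\hat R=\lambda b+(\varepsilon+\lambda)\theta\|y\|_*$ is $C\vartheta$-Lipschitz. By Markov's inequality, with probability at least $1-\delta$,
$$L_\lambda(z)-L_\lambda(z^\#)\ge R(z)-R(z^\#)-Cr\vartheta$$
throughout this ball, for all stated $\theta$ and $\lambda$.

For a large constant $\Lambda$, Lemma 3(c) makes the right side positive at all $z\in\mathcal Y\times\mathbb R$ with $|z-z^\#|=r$. By convexity, minimizers exist and lie in the ball. At a minimizer,
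$$\varepsilon K(y)-\varepsilon K(y^\#)\le R(z)-R(z^\#)\le Cr\vartheta.\qquad\square$$

We also need a compression bound in the spirit of [13–16]. We include a proof because we need a form without logarithms. Let $\mathcal Z\subset\mathcal H\times\mathbb R$ be nonempty, compact, and convex, and let $\phi$ be convex and continuous; neither may depend on the sample. For a finite list $S$ of points, let $z(S)$ be the minimizer of
$$\phi(y,b)+\sum_{\zeta\in S}(y^\top\zeta-b)_+$$
over $\mathcal Z$ that has the least Euclidean norm.

**Lemma 8.** *Let $z=z(\zeta^1,\dots,\zeta^N)$. For $a\in[0,1]$ and $\gamma\in\{1/N,\dots,1\}$, each of the events*
$$E_1=\{\bar p(z)\le a,\ p(z)\ge a+2\gamma\},\qquad E_2=\{\bar p(z)\ge a,\ p(z)\le a-2\gamma\}$$
*has probability at most $e^{-N\gamma^2}$.*

*Proof.* Call $\zeta$ *inactive* if $y^\top\zeta<b$ at $z(S)$, and *active* otherwise. Adding or deleting inactive points does not change the objective near $z(S)$. By convexity, it does not change $z(S)$. Put $r=\gamma N$.

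For $E_1$, we may assume $a+2\gamma\le1$. Consider the event that $E_1$ occurs and the last $r$ samples are inactive. By exchangeability, its probability is at least $\mathbb P(E_1)(1-a-\gamma)^r$. On this event, $z$ equals the solution for the first $N-r$ samples. By independence, its probability is therefore at most $(1-a-2\gamma)^r$. Hence $\mathbb P(E_1)\le(1-\gamma)^r$.

For $E_2$, we may assume $a\ge2\gamma$. Draw $r$ more samples. The event that $E_2$ occurs and all new samples are inactive has probability at least $\mathbb P(E_2)(1-a+2\gamma)^r$. On this event, the solution for all $N+r$ samples has at least $aN$ active samples, none among the last $r$. By exchangeability, this has probability at most $(1-a/(1+\gamma))^r\le(1-a+\gamma)^r$. Hence $\mathbb P(E_2)\le(1-\gamma)^r$.

Finally, $(1-\gamma)^r\le e^{-N\gamma^2}$. □

**Theorem 3.** *Fix $\theta\in[0,\sqrt\omega]$ and put $\Delta_N=\Delta(C_0\omega)$. With probability at least $1-\delta$, ALSO-X# has the following properties.*

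*(i) Every accepted solution satisfies $V(y)\le v^*+\Delta_N$. For every $t\ge v^*+\Delta_N+C(\theta+N^{-1/2})$, lower-level solutions exist and are all accepted.*

*(ii) If $\theta\ge C(\Delta_N+n/N+N^{-1/2})$, every accepted solution is safe.*

*(iii) Let $\mathcal T$ be a fixed set of $M$ objective bounds, and break ties in (3) by least Euclidean norm. If $\theta\ge C\big(n/N+\sqrt{\log(2M)/N}\big)$, every solution accepted at some $t\in\mathcal T$ is safe.*

*Proof.* Work on the event of Lemma 7 with $\vartheta=\sqrt\omega$. The convex function $L_0$ then has compact level sets on $\mathcal Y\times\mathbb R$, so (3) has a solution for every $t$. Let $z_t=(y_t,b_t)$ be its least-norm solution.

If (3) has a multiplier $\lambda\le\omega$, all its solutions lie in the deterministic set
$$\mathcal Z_t=\{z\in\mathcal Y\times\mathbb R:\ |z-z^\#|\le1,\ b+\theta\|y\|_*\le t\}.$$
In that case, $z_t$ is the point of Lemma 8 for $\mathcal Z=\mathcal Z_t$ and $\phi=N\varepsilon(b+\theta\|y\|_*)$.

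**Part (i).** The first claim follows from Lemmas 1 and 7. For the second, Lemma 1 gives $\bar p(z_\infty)\ge\varepsilon$, so Lemma 8 gives $p(z_\infty)\ge\varepsilon-CN^{-1/2}$. By Lemmas 2(a) and 7,
$$b_\infty+\theta\|y_\infty\|_*\le\Delta_N+C(\theta+N^{-1/2}).$$
For every $t$ at least this large, $z_\infty$ is feasible to (3). Then $\lambda=0$ is a multiplier, and all solutions are accepted.

**Part (ii).** Put $t_0=\Delta_N$. By part (i), it suffices to show that no solution is accepted at any $t<t_0$. Otherwise, Lemma 1 and the monotonicity of multipliers give a multiplier at most $\omega$ at $t_0$. Hence $\bar p(z_{t_0})\le\varepsilon+2\omega$. Lemma 8, used at the single bound $t_0$, gives $p(z_{t_0})\le\varepsilon+2\omega+CN^{-1/2}$. By Lemma 2(a),
$$0\le V(y_{t_0})\le b_{t_0}+C(\omega+N^{-1/2})\le\Delta_N-\theta/\kappa+C(\omega+N^{-1/2})<0,$$
a contradiction.

**Part (iii).** An accepted $z_t$ has $\bar p(z_t)\le\varepsilon+\omega$. Apply Lemma 8 with $\gamma$ of order $\sqrt{\log(2M)/N}$, and take a union bound over $\mathcal T$. Lemma 2(a) gives $V(y_t)\le t-\theta/\kappa+C(\omega+\gamma)\le t$. □

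Parts (i) and (ii) hold for every tie-breaking rule. They apply to the bilevel optimum and, up to its stopping tolerance, to a binary search whose initial interval contains the threshold in (i). Part (iii) gives a radius that does not involve $\Delta_N$. It applies to binary search because $j$ steps from a fixed interval can reach fewer than $2^j$ different midpoints.

## 5 When ALSO-X# is Better Than the Exact Method

### 5.1 Special Case I: Only a Budget Constraint

Let $\mathcal E^{\rm ex}$ be the infimum of the excess costs of optimal solutions of (2), over all $(q,\theta,\varepsilon')$. Let $\mathcal E^\#$ be the infimum of the excess costs of solutions accepted by ALSO-X#, over all $\theta$ and $t$.

**Theorem 4.** *Suppose that $\mathcal Y=\mathcal H$ and $N\le cn^4$. With probability at least $1-\delta$,*
$$c\Big(\frac nN\Big)^{2/3}\le\mathcal E^{\rm ex}\le C\Big(\frac nN\Big)^{2/3},\qquad cD^2-C\frac nN\le\mathcal E^\#\le C\Big(D^2+\frac nN+\frac1{\sqrt N}\Big).$$
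*Moreover:*

*(i) If $D\le c(n/N)^{1/3}$, then ALSO-X# with $\theta=C(D^2+n/N+N^{-1/2})$ returns a safe solution whose excess cost is strictly below $\mathcal E^{\rm ex}$.*

*(ii) If $D\ge C(n/N)^{1/3}$, then the exact method with the radius of Theorem 2 returns a safe solution whose excess cost is strictly below $\mathcal E^\#$.*

*Proof.* Theorems 1 and 2 give the bounds on $\mathcal E^{\rm ex}$.

**Step I.** We bound $\mathcal E^\#$ from above. Suppose that $K(y)\le K(y^\#)+r$ with $r\le c$. Lemma 3(c) and convexity, applied to $(y,V(y))$, give
$$|y-y^\#|^2\le Cr.\tag{8}$$
Also, $V(y)\le C|y-y^*|^2$ on $\mathcal B$. This follows from Lemmas 3(b) and 2(a) when $|y-y^*|\le c$, and from $V\le C$ otherwise. Thus $\Delta_N\le C(D^2+\omega)$. Theorem 3(i) with $\theta=0$ gives the upper bound.

**Step II.** For the lower bound, we may assume that $D$ exceeds a large multiple of $\sqrt\omega$. Suppose that an accepted solution $(y,t)$ has excess cost at most $\gamma D^2$, with $\gamma$ small. By A3, $|y-y^*|\le D/2$. Acceptance, Lemma 4, and Lemma 2(a) give
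$$0\le V(y)\le t-\theta/\kappa+C\sqrt\omega.$$
Hence $\theta\le\vartheta:=C(\gamma D^2+\sqrt\omega)$. Lemmas 1 and 7 now give $|y-y^\#|\le C_0\vartheta<D/2$, contradicting $|y^\#-y^*|=D$.

**Step III.** In case (i), the stated radius is at most $\sqrt\omega$, so Theorem 3(i) and (ii) apply. The ratio $(D^2+\omega+N^{-1/2})/\rho^2$ can be made as small as needed by the choice of constants, which proves (i). Claim (ii) follows from Step II and Theorem 2. □

In case (i), ALSO-X# is strictly cheaper than every safe exact solution. At the radius used by ALSO-X#, the exact method reports a lower cost, but its solution is unsafe.

### 5.2 Special Case II: Elliptical Distributions

For elliptical distributions, the approximation error is controlled on every convex set $\mathcal Y$ by
$$m=\max\{\mu^\top h:\ h\in\mathcal H_0,\ |h|=1\}.$$
This is the largest Sharpe ratio of a zero-cost portfolio. It vanishes when all means are equal.

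**Corollary 1.** *Suppose that $\mathbb P^*$ is elliptical, A1 and A2 hold, and $V$ has a minimizer over $\mathcal Y$ with $|y^*|\le\kappa$. Then A3 holds with a larger constant, and the following are true.*

*(i) If $m\le\rho$, then with probability at least $1-\delta$, ALSO-X# with $\theta=C(m^2+n/N+N^{-1/2})$ returns a safe solution with excess cost at most $C\theta$.*

*(ii) If also A4 holds, $N\le cn^4$, and $m\le c\rho$, this excess cost is strictly below $\mathcal E^{\rm ex}$ with probability at least $1-\delta$.*

*(iii) If $\mathcal Y=\mathcal H$, then $cm\le D\le Cm$. The threshold for $m$ in (ii) therefore has the right order.*

*Proof.* We have $V(y)=\mu^\top y+a_1|y|$ and $K(y)=\mu^\top y+a_2|y|$, where $a_1$ and $a_2$ are the VaR and CVaR of the standardized marginal. That marginal is symmetric and has density at most $C$, so $c\le a_1\le a_2-c\le C$.

In suitable $\Sigma$-orthonormal coordinates $w$ on $\mathcal H$, we have $|y|=(\sigma_0^2+\|w\|_2^2)^{1/2}$ with $1\le\sigma_0\le\kappa$. Thus $V$ and $K$ are convex, and strongly convex with modulus $c$ where $|y|\le C$. This gives A3 and $K(y^*)-K(y^\#)\ge cD^2$.

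Write $V(y)=(a_1/a_2)K(y)+(1-a_1/a_2)\mu^\top y$. If $K(y)\le K(y^\#)+r$ with $r\le c$, then (8), which holds for every $\mathcal Y$, gives
$$V(y)-v^*\le\frac{a_1}{a_2}(r-cD^2)+m(C\sqrt r+D)\le C(r+m^2).\tag{9}$$
So $\Delta_N\le C(\omega+m^2)$, and Theorems 1 and 3 give (i) and (ii).

Taking $y=y^\#$ and $r=0$ in (9) gives $D\le Cm$. For $\mathcal Y=\mathcal H$, the optimality conditions show that $w/(\sigma_0^2+\|w\|_2^2)^{1/2}$ has length $m/a_1$ at $y^*$ and $m/a_2$ at $y^\#$. This map is 1-Lipschitz, so $D\ge m(1/a_1-1/a_2)\ge cm$. □

When $m=0$, no procedure has a better rate.

**Proposition 1.** *For $\mathcal Y=\mathcal H$, there is a family of centered Gaussian distributions satisfying A1–A4, with a common norm and a common $\kappa$ depending only on $\varepsilon$, for which the following holds. Any procedure that is safe with probability at least $3/4$ on every member has, on some member, excess cost at least $c(n/N+N^{-1/2})$ with probability at least $1/2$.*

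*Proof.* See Appendix A.4. □

### 5.3 Summary of Comparisons

Table 1 collects the results for $\mathcal Y=\mathcal H$ and $Cn\le N\le cn^4$. In its last row, the ratio of the two excess costs is at least of order $\min\{(N/n)^{1/3},(n^4/N)^{1/6}\}$, which equals $n^{1/3}$ at $N=n^2$.

**Table 1.** Out-of-sample comparison.

| | Exact method | ALSO-X# |
|---|---|---|
| Radius needed for safety ($q=\infty$, $\varepsilon'=\varepsilon$) | $\Theta((n/N)^{2/3})$ | $O(n/N+\sqrt{\log(2M)/N})$ on a grid of $M\le e^{cn}$ bounds |
| Best excess cost | $\Theta((n/N)^{2/3})$ | $\Theta(D^2)$, up to $O(n/N+N^{-1/2})$ |
| Best excess cost, elliptical with equal means | $\Theta((n/N)^{2/3})$ | $O(n/N+N^{-1/2})$, minimax optimal |

## 6 Conclusion

ALSO-X# can be better than the exact method even when the latter is solved to optimality and tuned in hindsight. The exact method fits the samples near the constraint boundary and loses order $(n/N)^{2/3}$. ALSO-X# has a smaller sampling error, so it wins whenever its approximation error is below that order.

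Our results concern a single chance constraint with a fixed risk level, and the guarantees for ALSO-X# use the type-$\infty$ ambiguity set. They exhibit the pattern reported in [1], a smaller safe radius together with a lower cost, but they do not cover the joint constraints of that experiment. Joint constraints and binary decisions remain open.

## Appendix A: Proofs

### A.1 Proof of Lemma 2

We use two standard facts. Linear images of log-concave distributions are log-concave. A log-concave density on $\mathbb R$ or $\mathbb R^2$ with mean zero and identity covariance is at most $Ce^{-c\|x\|_2}$, with universal constants [20].

For (b), the pair $(y^\top\tilde\xi,h^\top\tilde\xi)$ has mean bounded by $C$. Its covariance has trace at most $C$ and determinant $\min_\tau|y+\tau h|^2\ge1$. This gives the upper bound on $f$.

It follows that, for a small constant $c'$, the convex set $\{f\ge c'\}$ lies in a ball of radius $C$ about the origin and has probability at least $1-\varepsilon/2$. Each side of the line $u=V(y)$ has probability at least $\varepsilon$, so it meets this set in area at least $c$. A planar convex set of area at least $c$ and diameter at most $C$ contains a disc of constant radius. The convex hull of the two discs contains a disc of the same radius centered on the line. This proves (b).

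The same argument in one dimension shows that the standardized variable $y^\top(\tilde\xi-\mu)/|y|$ has density at least $c$ within distance $c$ of its $(1-\varepsilon)$-quantile. This proves (a). □

### A.2 Proof of Lemma 3

**Part (a).** Write $y'=y+rh$ with $|h|=1$. In the coordinates of Lemma 2(b), the symmetric difference lies in $\{|u-b|\le r|w|+|b-b'|\}$. Integrate the density bound over this set.

**Part (b).** Let $r=|h|>0$, and let $f$ be the density of $(y^{*\top}\tilde\xi,h^\top\tilde\xi/r)$. For $u>0$, put
$$F_\pm(u)=\int_{|w|>u/r}f(\pm u,w)\,dw.$$
Then
$$p(y^*+h,0)+p(y^*-h,0)-2\varepsilon=\int_0^\infty\big(F_-(u)-F_+(u)\big)\,du.\tag{10}$$
We claim that
$$F_-(u)-F_+(u)\le Cu(1+u/r)e^{-cu/r}.\tag{11}$$
By Lemma 2(b), $f(u_0,w_0)\ge c$ for some constant $u_0>0$ and some $|w_0|\le C$. For $u>u_0/3$, the claim follows from $F_-(u)\le Ce^{-cu/r}$.

For $u\le u_0/3$, put $\alpha=2u/(u+u_0)\le1/2$ and $T(w)=(1-\alpha)w+\alpha w_0$. Then $(u,T(w))=(1-\alpha)(-u,w)+\alpha(u_0,w_0)$. Log-concavity and $f\le C$ give
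$$f(u,T(w))\ge f(-u,w)^{1-\alpha}f(u_0,w_0)^\alpha\ge e^{-Cu}f(-u,w).$$
Moreover, $|T(w)|>u/r$ whenever $|w|>u/r+Cu(1+u/r)$. Changing variables, and bounding the omitted range of $w$ by the density estimate, we get
$$F_+(u)\ge e^{-Cu}\big[F_-(u)-Cu(1+u/r)e^{-cu/r}\big].$$
This proves (11). Integration bounds (10) by $Cr^2$. Finally, $p(y^*-h,0)\ge\varepsilon$ because $V(y^*-h)\ge0$.

**Part (c).** Write $z-z^\#=r(h\cos\varphi,\sin\varphi)$ with $h\in\mathcal H_0$, $|h|=1$, and $r\le1$. Put
$$A=y^{\#\top}\tilde\xi-V(y^\#),\qquad g(w)=w\cos\varphi-\sin\varphi,\qquad Q=r\,g(h^\top\tilde\xi).$$
The derivative of $R$ at $z^\#$ toward $z$ is nonnegative. Hence
$$R(z)-R(z^\#)\ge\mathbb E\big[(A+Q)_+-A_+-Q\,\mathbb I(A>0)\big].$$
The integrand is nonnegative. It is at least $|Q|/2$ when $AQ<0$ and $|A|\le|Q|/2$.

Restrict the expectation to the square of Lemma 2(b), on which $|g|\le C$. This gives the lower bound $cr^2\int_{|w-w_0|\le c}g(w)^2\,dw$. The integral is at least $c$, uniformly in $\varphi$ and $|w_0|\le C$. □

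### A.3 Proof of Lemma 4

Let $\mathbb P_N$ be the empirical distribution. We use three standard bounds [21, 22].

- A class of sets with VC dimension $d\le N$ satisfies $\mathbb E\sup_S|\mathbb P_N(S)-\mathbb P^*(S)|\le C\sqrt{d/N}$.
- For the same class, $\mathbb E\sup_S(\mathbb P_N(S)-2\mathbb P^*(S))_+\le C(d/N)\log(eN/d)$.
- Consider $M$ centered sample means of bounded variables with variance at most $\sigma^2$. Their largest absolute value has expectation at most $C(\sigma\sqrt{\log(2M)/N}+\log(2M)/N)$.

The first bound and Markov's inequality give the global estimate.

For (4), put $X(z)=(\hat p-p)(z)-(\hat p-p)(z^*)$. Let $S_r$ be the supremum of $|X|$ over the ball of radius $r$ about $z^*$ in the $n$-dimensional space $\mathcal H\times\mathbb R$. Choose $2^{-j}r$-nets $T_j$ of this ball for $j\le L=\lceil\log_2(1/\omega)\rceil$, with $T_0=\{z^*\}$ and at most $(3\cdot2^j)^n$ points in $T_j$.

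Link each point of $T_j$ to a nearest point of $T_{j-1}$. By Lemma 3(a) and the third bound, the expected largest increment at level $j$ is at most $C(\sqrt{2^{-j}rj\omega}+j\omega)$.

A point of the ball and its nearest point in $T_L$ define halfspaces whose symmetric difference has probability at most $C\omega$. Such differences form a class of VC dimension at most $Cn$. By the second bound, the expected largest remaining increment is at most $C\omega L$. For $r\ge\sqrt\omega$, we conclude that
$$\mathbb ES_r\le C\sqrt{\omega r}+C\omega L^2\le C\rho^2(r/\rho)^{1/2}.$$
Summing over dyadic $r\in[\sqrt\omega,1]$ gives
$$\mathbb E\sum_r\frac{S_r}{\rho^2[(r/\rho)^{1/4}+r/\rho]}\le C.$$
Apply Markov's inequality to this sum and to $|(\hat p-p)(z^*)|$, whose mean is at most $N^{-1/2}$. Rounding $r$ up to a dyadic number proves (4). □

### A.4 Proof of Proposition 1

Let the columns of $B$ be a Euclidean orthonormal basis of $\mathcal H_0$, and take $\|\cdot\|_*=\sqrt n\|\cdot\|_2$. Let $(Z,G)$ be standard Gaussian in $\mathbb R\times\mathbb R^{n-1}$. For $\sigma\in[1,2]$ and $\|w^\circ\|_2\le1$, define
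$$\tilde\xi=(\sigma Z-w^{\circ\top}G)\,e+\sqrt n\,BG.$$
For $y=e/n+Bw/\sqrt n$, we have
$$V(y)=\Phi^{-1}(1-\varepsilon)\big(\sigma^2+\|w-w^\circ\|_2^2\big)^{1/2},$$
where $\Phi$ is the standard normal distribution function. The eigenvalues of $\Sigma/n$ lie between universal positive constants, so A1–A4 hold with a common $\kappa$.

First take $\sigma=1$. The ball of radius $r=c\sqrt\omega$ in $\mathbb R^{n-1}$ contains $2^{n-1}$ points at mutual distance at least $r/2$. Use them as values of $w^\circ$. The Kullback–Leibler divergence between any two of the resulting $N$-sample laws is at most $2Nr^2$. By Fano's inequality, every procedure has, at one of these points,
$$\mathbb P\{\|w-w^\circ\|_2\ge r/4\}\ge1-\frac{2Nr^2+\log2}{(n-1)\log2}\ge\frac12.$$
On this event, its excess cost is at least $c\omega$.

Next take $w^\circ=0$, and compare $\sigma=1$ with $\sigma'=1+c/\sqrt N$. By Pinsker's inequality, the two sample laws have total variation distance at most $1/4$. Safety under $\sigma'$ requires $s\ge\sigma'\Phi^{-1}(1-\varepsilon)$ with probability at least $3/4$. The same event has probability at least $1/2$ under $\sigma=1$, where it implies excess cost at least $cN^{-1/2}$.

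The larger of the two lower bounds proves the proposition. □
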